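# PERTURBED SEMI-INFINITE OPTIMIZATION WITH GENERAL CONTACT SETS: A SHARP GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perturbed minimization problems over $\mathbb R^n$ with inequality constraints indexed by a compact set $\Omega\subset\mathbb R^m$, when the first derivatives of the constraints are $C^1$ in the index. We assume directional qualification, solvability of the linearized problem, a second-order sufficient condition, and the usual uniqueness and boundedness hypotheses on solutions. We then expand the value to second order and the approximate solutions to first order, with no restriction on the shape of the contact set, provided the constraint function at the unperturbed solution satisfies a *tilted growth condition*. This condition is also necessary for the expansion to hold for all such problems sharing that function.

If the function is $C^2$ and $\Omega$ is locally $C^2$-diffeomorphic to a convex polyhedral cone, tilted growth is equivalent to quadratic growth on every face, and the curvature term is given by a quadratic program. A polynomial example shows that the formula for the second derivative may be false under ordinary quadratic growth.

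**Key words.** sensitivity analysis, semi-infinite programming, marginal function, contact set, quadratic growth, epilimits

**AMS subject classifications.** 49J52, 49K40, 90C31, 90C34

## 1. Introduction

This paper deals with the family of semi-infinite problems

$$(P_u)\qquad \min_x\{f(x,u):\ G(x,u)_\omega\ge0\ \ \forall\omega\in\Omega\},$$

where $\Omega$ is a compact metric space and $(f,G):\mathbb R^n\times\mathbb R_+\to\mathbb R\times C(\Omega)$ is of class $C^2$. Given a solution $x_0$ of $(P_0)$, we put $y:=G(x_0,0)$ and call $Z:=\{\omega\in\Omega:y(\omega)=0\}$ the contact set.

Second-order estimates for such problems contain a curvature term, produced by the inactive constraints that accumulate at $Z$; see [9], [7]. Bonnans and Cominetti [2, Thm. 6.1], building on [1], proved that the upper estimate obtained along parabolic paths is exact in two cases: when $Z$ is finite, and when $\Omega$ is an interval and $Z$ is a finite union of intervals. Their hypotheses include Lipschitz dependence on $\omega$, quadratic growth of $y$ away from $Z$ (a condition from [13]), and epiconvergence of certain difference quotients. They raised the question of more general contact sets.

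The closest subsequent work that we know is by Bonnans, Cominetti, and Shapiro [3]; see also [5]. Their theory of second-order regularity covers contact sets that are smooth manifolds, for smooth data with quadratic growth. Value functions with nonisolated minimizers are studied in [12] and [4]. More recent general theories assume parabolic regularity [10] or work with an abstract curvature functional [6]. They do not determine the functions $y$ for which the formula of [2] is correct.

We determine these functions when $\Omega\subset\mathbb R^m$ and $G'(x_0,0)$ is $C^1$ in $\omega$. The answer is a condition (TG) on $y$ alone. Together with the standard hypotheses listed in Theorem 6.1, it yields the expansions of [2] without any assumption of epiconvergence or on the shape of $Z$. Every nonempty closed subset of the interior of $\Omega$ is the contact set of some $y$ satisfying (TG). Conversely, if (TG) fails, then some linear problem in one variable, with the same $y$, has a value function without a second-order expansion.

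For $y$ of class $C^2$ on a polytope or a manifold with corners, (TG) is equivalent to a simple property: the restriction of $y$ to each face grows quadratically away from the contact points lying in that face.

In §2 we fix notation and recall what we need from [2]. Section 3 characterizes tilted growth, and §4 relates it to growth on faces. Section 5 contains the upper and lower estimates. The main result is stated in §6, followed by two counterexamples.

## 2. Directional qualification and curvature

We write $F(u)$, $v(u)$, $S(u)$ for the feasible set, value, and solution set of $(P_u)$, and use the same letters for other problems. We assume $Z\ne\emptyset$, since otherwise the constraints play no role near $x_0$. Balls $B(\omega,r)$ are closed. A *path* is a map $u\mapsto x_u$ with $x_u\to x_0$ as $u\downarrow0$. It is *$o(u^2)$-optimal* if $x_u\in F(u)$ for small $u$ and $f(x_u,u)=v(u)+o(u^2)$.

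For a nonpositive measure $\lambda$ on $\Omega$, let $\mathcal L(x,\lambda,u):=f(x,u)+\langle\lambda,G(x,u)\rangle$. The multiplier set $\Lambda_u(x)$ consists of those $\lambda\le0$ that are supported by the zeros of $G(x,u)$ and satisfy $\mathcal L'_x(x,\lambda,u)=0$. We put $\Lambda_0:=\Lambda_0(x_0)$. The symbols $f',f'',G',G'',\mathcal L''(\lambda)$ denote derivatives in $(x,u)$ at $(x_0,0)$, and $g_d:=G'(d,1)$. The linearized problem, its dual, and the directional qualification condition are

$$(L)\quad\min_d\{f'(d,1):g_d\ge0\text{ on }Z\},\qquad\qquad(D)\quad\max_{\lambda\in\Lambda_0}\mathcal L'_u(x_0,\lambda,0),$$

$$(DCQ)\qquad\exists\,\hat d\in\mathbb R^n:\quad g_{\hat d}>0\text{ on }Z.$$

For $\lambda\in\Lambda_0$ and $(d,\theta)\in\mathbb R^n\times\mathbb R$ we have

$$f'(d,\theta)+\langle\lambda,G'(d,\theta)\rangle=\theta\,\mathcal L'_u(x_0,\lambda,0).\tag{1}$$

Call $g\in C(\Omega)$ *admissible* if $g\ge0$ on $Z$, and put $Z_g:=\{\omega\in Z:g(\omega)=0\}$. Define

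$$\Xi_g(u,\omega):=\frac{y(\omega)+ug(\omega)}{u^2/2},\qquad\tau_g(\hat\omega):=\liminf_{(u,\omega)\to(0^+,\hat\omega)}\Xi_g(u,\omega).$$

For admissible $g$, the lower epilimit $\tau_g$ is lower semicontinuous and equals $+\infty$ off $Z_g$. By compactness of $\Omega$,

$$b\in C(\Omega),\ \ b<\tau_g\text{ on }\Omega\quad\Longrightarrow\quad\liminf_{u\downarrow0}\ \min_\Omega\,(\Xi_g(u,\cdot)-b)>0.\tag{2}$$

We shall compare $\tau_g$ with a quantity that involves only indices at distance $O(u)$. If $\hat\omega\in Z$ and $g(\hat\omega)=0$, the *local curvature* is

$$\kappa_g(\hat\omega):=\sup_{r>0}\ \liminf_{u\downarrow0}\ \max_{\omega\in\Omega\cap B(\hat\omega,ru)}\big(-\Xi_g(u,\omega)\big).$$

Clearly

$$0\le\kappa_g(\hat\omega)\le-\tau_g(\hat\omega).\tag{3}$$

The quadratic growth condition is

$$(QGC)\qquad\exists\,c>0:\quad y(\omega)\ge c\operatorname{dist}(\omega,Z)^2\quad\forall\omega\in\Omega.$$

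Suppose that it holds and that $g$ is admissible and $\nu$-Lipschitz. Then $g\ge-\nu\operatorname{dist}(\cdot,Z)$, so that

$$g\ge-\nu\sqrt{y/c},\qquad\Xi_g\ge-\nu^2/(2c).\tag{4}$$

For $d\in S(L)$ we abbreviate $\Xi_{g_d},\tau_{g_d},\kappa_{g_d},Z_{g_d}$ to $\Xi_d,\tau_d,\kappa_d,Z_d$. We set $\Psi_f(w,d):=f'_xw+f''(d,1)(d,1)$ and define $\Psi_G$ likewise. The auxiliary problems of [2] are

$$(L_d)\qquad\min_w\{\Psi_f(w,d):\ \Psi_G(w,d)+\tau_d\ge0\text{ on }\Omega\},$$

$$(D_d)\qquad\max_{\lambda\in S(D)}\Big\{\mathcal L''(\lambda)(d,1)(d,1)+\int_\Omega\tau_d\,d\lambda\Big\},$$

$$(Q)\qquad\min\{v(L_d):\ d\in S(L)\}.$$

**Proposition 2.1** ([2, Lem. 2.2, Props. 2.3 and 3.2]). *Under (DCQ) we have*
$$\limsup_{u\downarrow0}\frac{v(u)-v(0)}{u}\le v(L)=v(D),$$
*and $v(L_d)=v(D_d)$ for each $d\in S(L)$. If also $\Lambda_0\neq\emptyset$, then $v(L)$ is finite and $S(D)$ is nonempty and bounded.*

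In particular, under (DCQ), $S(L)\ne\emptyset$ implies $\Lambda_0\ne\emptyset$.

## 3. Tilted growth

In this section and the next, $\Omega$ is a compact subset of $\mathbb R^m$, and $y\ge0$ is any continuous function on $\Omega$ with zero set $Z\neq\emptyset$. A function on $\Omega$ is $C^k$ if it is the restriction of a $C^k$ function on $\mathbb R^m$. For $\hat\omega\in Z$, let

$$N(\hat\omega):=\{p\in\mathbb R^m:\ p\cdot(z-\hat\omega)\ge-o(|z-\hat\omega|)\ \text{ for }z\in Z\}.$$

By [11, Thm. 6.11], $p\in N(\hat\omega)$ if and only if $p=\nabla g(\hat\omega)$ for some admissible $g\in C^1(\mathbb R^m)$ vanishing at $\hat\omega$. For such $g$, the number $\kappa_g(\hat\omega)$ depends only on $p$, because $g(\omega)=p\cdot(\omega-\hat\omega)+o(u)$ on $B(\hat\omega,ru)$. We denote it by $\kappa(\hat\omega,p)$.

The *tilted growth condition* is the following.

**(TG)** For all $\hat\omega\in Z$, $p\in N(\hat\omega)$, and $\alpha>\kappa(\hat\omega,p)$, there is $\varepsilon>0$ such that each $\omega\in\Omega$ near $\hat\omega$ admits $z=z(\omega)\in Z$ with

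$$\varepsilon|z-\omega|+p\cdot(z-\omega)\le\sqrt{2\alpha\,y(\omega)},\tag{5}$$

and $z(\omega)\to\hat\omega$ as $\omega\to\hat\omega$.

Taking $p=0$ and using compactness, we see that (TG) implies (QGC).

**Theorem 3.1.** *The following are equivalent.*

(i) *Condition (TG) holds.*

(ii) *For every admissible $g\in C^1(\mathbb R^m)$, we have $\tau_g=-\kappa_g$ on $Z_g$.*

(iii) *For every $g\in C^1(\mathbb R^m)$, the function $\mu_g(u):=\min_\Omega(y+ug)$ has an expansion $a_1u+a_2u^2+o(u^2)$ as $u\downarrow0$, with $a_1,a_2\in\mathbb R$.*

The equivalence of (i) and (ii) will be proved at each $\hat\omega\in Z$ separately. Property (ii) at $\hat\omega$ is local, as one sees by using a cutoff function, and it is invariant under $C^1$ changes of coordinates. The same is therefore true of (TG).

We give two illustrations before the proof.

*Example 3.2.* Let $Z$ be any nonempty closed subset of the interior of $\Omega$, for instance a Cantor set. Let $y=\rho\operatorname{dist}(\cdot,Z)^2$, with $\rho$ continuous and positive. Testing with $\omega=\hat\omega-up/(2\rho(\hat\omega))$ gives
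$$\kappa(\hat\omega,p)\ge|p|^2/(2\rho(\hat\omega)).$$
For every $\alpha$ larger than the right-hand side, (5) holds with $\varepsilon$ small and $z$ a projection of $\omega$ onto $Z$. Hence (TG) holds.

*Remark 3.3.* Suppose that $\Omega$ is a finite union of compact sets $\Omega_j$, and that $y|_{\Omega_j}$ satisfies (TG) whenever $\Omega_j$ meets $Z$. Then $y$ satisfies (TG). Indeed, $-\tau_g(\hat\omega)$ is the largest of the corresponding numbers for the pieces containing $\hat\omega$, while $\kappa_g(\hat\omega)$ is at least the local curvature of each such piece. So (ii) follows from (3).

*Proof of Theorem 3.1.* Whenever one point $\hat\omega$ is under study, we take $\hat\omega=0$.

(i)⇒(ii). Let $g$ be admissible and $C^1$, with $g(0)=0$. Put $p=\nabla g(0)$ and take $\alpha>\kappa(0,p)$. For $\omega$ near $0$ and $z$ as in (5),
$$-g(\omega)\le g(z)-g(\omega)\le p\cdot(z-\omega)+\varepsilon|z-\omega|\le\sqrt{2\alpha y(\omega)}.$$
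Thus $y+ug\ge-\alpha u^2/2$ near $0$, and $\tau_g(0)\ge-\alpha$. We conclude by (3).

(ii)⇒(i). Suppose that (TG) fails at $0$ for some $p$ and $\alpha>\kappa(0,p)$, and put $\beta:=\sqrt{2\alpha}$. Then there are $\omega_k\in\Omega$ with $0<|\omega_{k+1}|\le|\omega_k|/4$ such that, with $\psi_k:=\sqrt{y(\omega_k)}$ and $B_k:=B(\omega_k,|\omega_k|)$,

$$k^{-1}|z-\omega_k|+p\cdot(z-\omega_k)>\beta\psi_k\qquad\forall z\in Z\cap B_k.\tag{6}$$

In particular $\omega_k\notin Z$, so $\psi_k>0$. Choose an admissible $g_0\in C^1$ with $g_0(0)=0$ and $\nabla g_0(0)=p$. For $k\ge1$ define the smooth functions
$$g_k(\omega):=p\cdot(\omega-\omega_k)-\beta\psi_k+k^{-1}\sqrt{|\omega-\omega_k|^2+\psi_k^2}.$$
By (6), $g_k>0$ on $Z\cap B_k$, a set containing $0$. Moreover, $\sup_{B_k}|\nabla(g_k-g_0)|\to0$.

Let $E$ be the set of $k$ such that $g_k(\omega_k)<g_0(\omega_k)$. For $k\in E$, the function $g_k-g_0$ is negative at $\omega_k$ and positive at $0$. It therefore vanishes somewhere in $B_k$, and $\sup_{B_k}|g_k-g_0|=o(|\omega_k|)$ along $E$. Take a smooth $\zeta:\mathbb R^m\to[0,1]$ supported in $B(0,1/2)$, with $\zeta(0)=1$, and put
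$$g:=g_0+\sum_{k\in E}\zeta\Big(\frac{\cdot-\omega_k}{|\omega_k|}\Big)(g_k-g_0).$$
The terms of the sum have disjoint supports. The $k$th term is $o(|\omega_k|)$, has gradient $o(1)$, and is supported where $|\omega|\ge|\omega_k|/2$. Hence $g\in C^1$, $g(0)=0$, and $\nabla g(0)=p$. At each point of $Z$, the value of $g$ is a convex combination of nonnegative numbers, so $g$ is admissible.

Finally, $g(\omega_k)\le g_k(\omega_k)=-(\beta-k^{-1})\psi_k$ for all $k$. With $u_k:=2\psi_k/\beta$ we obtain
$$\tau_g(0)\le\limsup_k\Xi_g(u_k,\omega_k)\le-\beta^2/2=-\alpha<-\kappa_g(0),$$
which contradicts (ii).

(i) and (ii)⇒(iii). Subtracting a constant from $g$, we may assume $\min_Zg=0$. By compactness,
$$\liminf_{u\downarrow0}2\mu_g(u)/u^2\ge\min_{Z_g}\tau_g,$$
and this minimum is finite by (3) and (4). For each $\hat\omega\in Z_g$, the definition of $\kappa_g$ gives
$$\limsup_{u\downarrow0}2\mu_g(u)/u^2\le-\kappa_g(\hat\omega)=\tau_g(\hat\omega).$$

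(iii)⇒(ii). Let $g$ be admissible and $C^1$, with $g(0)=0$. By Danskin's theorem, the right derivative of $\mu_g$ at $0$ is $\min_Zg=0$. So (iii) provides $M>0$ with $y+ug\ge-Mu^2$ on $\Omega$ for small $u$. In particular $\tau_g(0)$ and $\kappa_g(0)$ are finite.

Suppose that $\tau_g(0)<-\kappa_g(0)$, and take $(u_k,\omega_k)\to(0^+,0)$ with $\Xi_g(u_k,\omega_k)\to\tau_g(0)$. We shall modify $g$ so that the second-order quotient oscillates.

Choose $t_1,k_1,t_2,k_2,\dots$ in turn. By the definition of $\kappa_g(0)$, we can take $0<t_j\le2^{-j}\min\{1,u_{k_1},\dots,u_{k_{j-1}}\}$ with
$$y+t_jg\ge-Mt_j^2\ \text{ on }\Omega,\qquad\Xi_g(t_j,\cdot)\ge-\kappa_g(0)-1/j\ \text{ on }\Omega\cap B(0,2^jt_j).$$
Then take $k_j>k_{j-1}$ with $|\omega_{k_j}|\le\min_{i\le j}t_i$. Let $\varphi:\mathbb R^m\to[0,1]$ be smooth, equal to $0$ on $B(0,1/2)$ and to $1$ outside $B(0,1)$. Define
$$\eta(\omega):=M\sum_{j\ge1}t_j\,\varphi\Big(\frac{\omega}{2^jt_j}\Big).$$
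This series and the series of gradients converge uniformly, so $\eta\in C^1$. Since $\eta\ge0$ and $\eta(0)=0$, the right derivative of $\mu_{g+\eta}$ at $0$ is zero.

Outside $B(0,2^jt_j)$ we have $\eta\ge Mt_j$, hence $y+t_j(g+\eta)\ge0$ there. Consequently
$$2\mu_{g+\eta}(t_j)/t_j^2\ge-\kappa_g(0)-1/j.$$
On the other hand, $\eta(\omega_{k_j})\le M\sum_{i>j}t_i\le M2^{-j}u_{k_j}$, so
$$\limsup_j\,2\mu_{g+\eta}(u_{k_j})/u_{k_j}^2\le\tau_g(0)<-\kappa_g(0).$$
Thus $g+\eta$ violates (iii). □

## 4. Growth on faces

We now consider the following situation.

**(S)** The function $y$ is $C^2$. Near each $\hat\omega\in Z$ there are $C^2$ coordinates on $\mathbb R^m$, centered at $\hat\omega$, in which $\Omega$ coincides near $0$ with a cone
$$P=\{\omega:\ \ell_i(\omega)\ge0,\ i\in I\},$$
where $I$ is finite and the $\ell_i$ are linear.

The $\ell_i$ need not be independent, and $P$ may have empty interior. Polytopes, balls, spheres, and their products are allowed. So are compact sets defined by finitely many $C^2$ constraints with independent active gradients.

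We always compute in such coordinates. For $J\subset I$, put $\ell_J:=\sum_{j\in J}\ell_j$. The faces of $P$ are the sets $P_J:=P\cap\ker\ell_J$. The *facial quadratic growth condition* requires, at each $\hat\omega\in Z$,

$$(FQG)\qquad\exists\,c>0:\quad y(\omega)\ge c\operatorname{dist}(\omega,Z\cap P_J)^2\quad\text{for all }J\subset I\text{ and all }\omega\in P_J\text{ near }0.$$

**Theorem 4.1.** *Assume (S). Then (TG) and (FQG) are equivalent. When they hold, we have, in the coordinates of (S) at $\hat\omega\in Z$ and for every $p\in N(0)$,*

$$\kappa(0,p)=-\inf\{y''(0)hh+2p\cdot h:\ h\in P,\ y'(0)h=0\}.\tag{7}$$

If $\Omega$ is a polytope, (FQG) says that the restriction of $y$ to each face meeting $Z$ satisfies (QGC).

Condition (FQG) follows from (QGC) whenever $\operatorname{dist}(\cdot,Z\cap P_J)=O(\operatorname{dist}(\cdot,Z))$ on each face near $0$. This is so if $Z$ is finite, if $P$ is a subspace, or, by Hoffman's lemma, if $Z$ is locally a finite union of polyhedral cones. The contact set may thus branch. For example, (FQG) holds for every $C^2$ function on $[0,1]^3$ lying between two positive multiples of $\omega_1\omega_2+\omega_2\omega_3+\omega_3\omega_1$. Here $Z$ consists of three edges meeting at a vertex. Remark 3.3 extends the sufficiency of (FQG) to functions that are $C^2$ on each of finitely many pieces satisfying (S).

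The proof requires two lemmas.

**Lemma 4.2.** *Assume (S). There is $K>0$ such that, for each $J\subset I$ and each $\omega\in P$ near $0$, some $\omega'\in P_J$ satisfies*
$$|\omega'-\omega|\le K\ell_J(\omega),\qquad\sqrt{y(\omega')}\le K\big(\sqrt{y(\omega)}+\ell_J(\omega)\big).$$

*Proof.* Fix a finite set of generators of $P$. Write $\omega=\omega'+e$, where $\omega'$ is a nonnegative combination of the generators lying in $P_J$ and $e$ is a nonnegative combination of the others. As $\ell_J$ is positive on the latter, $|e|=O(\ell_J(e))=O(\ell_J(\omega))$. Since $\omega+e\in P$, we have $y(\omega+e)\ge0$. Hence
$$y(\omega')\le y(\omega-e)+y(\omega+e)\le2y(\omega)+O(|e|^2).\qquad\square$$

Under (FQG), it follows that for $\omega\in P$ near $0$,

$$\operatorname{dist}(\omega,Z\cap P_J)=O\big(\sqrt{y(\omega)}+\ell_J(\omega)\big).\tag{8}$$

The next lemma is the main step. A sequence $\omega_k\to0$ may approach the different faces at different rates, all slower than $u_k$. We remove these scales one at a time.

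**Lemma 4.3.** *Assume (S) and (FQG). Let $g$ be admissible and $C^1$, with $g(0)=0$. Put $p=\nabla g(0)$, $H=y''(0)$, and $q(h):=Hhh+2p\cdot h$. Then there is $h\in P$ with $y'(0)h=0$ and $q(h)\le\tau_g(0)$.*

*Proof.* Condition (FQG) with $J=\emptyset$ gives (QGC), so $\tau_g(0)$ is finite. Take $(u_k,\omega_k)\to(0^+,0)$ with $\Xi_g(u_k,\omega_k)\to\tau_g(0)$. The first inequality in (4) implies $y(\omega_k)=O(u_k^2)$. We pass to subsequences freely.

Call *configuration* a set $J\subset I$ together with sequences $z_k\to0$ in $Z\cap P_J$, $h_k\to h$ in $\mathbb R^m$, and $s_k\to0^+$, such that

$$\ell_j(h_k)\ge0\ \ (j\in J),\qquad\ell_i(z_k)/s_k\to\infty\ \ (i\notin J),\tag{9}$$

$$g(z_k)=O(s_k),\qquad y'(z_k)h_k=O(s_k).\tag{10}$$

Each $z_k$ is a local minimizer of $y$ on $P$. By (9), its active set is exactly $J$ for large $k$. Hence (9) alone implies

$$y'(z_k)e\ge0\quad\text{whenever }\ell_j(e)\ge0\text{ for all }j\in J.\tag{11}$$

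*Step 1: there is a configuration with $q(h)\le\tau_g(0)$.* We may assume that each ratio $\ell_i(\omega_k)/u_k$ has a limit in $[0,\infty]$. Let $J$ be the set of indices for which the limit is finite. By (8), there are $z_k\in Z\cap P_J$ such that $h_k:=(\omega_k-z_k)/u_k$ is bounded, and we may assume $h_k\to h$. Then (9) holds with $s_k=u_k$. Taylor's formula at $z_k$ gives
$$\Xi_g(u_k,\omega_k)=\frac{2}{u_k}\big[y'(z_k)h_k+g(z_k)\big]+q(h)+o(1).$$
Both terms in the bracket are nonnegative, by (11) and admissibility. This proves (10) and $q(h)\le\tau_g(0)$.

*Step 2: a configuration with $J\ne I$ yields one with $J'\supsetneq J$ and $q(h')\le q(h)$.* Put $s'_k:=\min_{i\notin J}\ell_i(z_k)$. Then $s'_k\to0^+$ and $s_k=o(s'_k)$. We may assume that each ratio $\ell_i(z_k)/s'_k$ has a limit in $[0,\infty]$. The set $J'$ of indices with a finite limit strictly contains $J$.

By (8), there are $z'_k\in Z\cap P_{J'}$ such that $e_k:=(z_k-z'_k)/s'_k$ is bounded, and we may assume $e_k\to e$. We have $\ell_j(e_k)=0$ for $j\in J$, and $\ell_j(e_k)\ge1$ for $j\in J'\setminus J$. Hence, for a large constant $M>0$, the vectors
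$$h'_k:=h_k+Me_k\ \to\ h':=h+Me$$
satisfy (9) with $J',z'_k,s'_k$.

Applying (11) to $\pm e_k$ gives $y'(z_k)e_k=0$. We now expand at $z_k$, using $z'_k=z_k-s'_ke_k$, (10), and $s_k=o(s'_k)$:
$$\begin{aligned}0&=y(z'_k)=\tfrac12(s'_k)^2\big(Hee+o(1)\big),\\ 0&\le g(z'_k)=-s'_k\big(p\cdot e+o(1)\big),\\ 0&\le y'(z'_k)h'_k=-s'_k\big(Heh'+o(1)\big).\end{aligned}$$
The last inequality is (11) at $z'_k$. These relations give (10) for the new sequences. They also give $Hee=0$, $p\cdot e\le0$, and $Heh=Heh'\le0$. Therefore
$$q(h')=q(h)+2M(Heh+p\cdot e)\le q(h).$$

After finitely many applications of Step 2 we reach $J=I$. Then (9) gives $h\in P$, and (10) gives $y'(0)h=0$. □

*Proof of Theorem 4.1.* Assume (FQG). Let $g,p,q$ be as in Lemma 4.3, and let $q_*$ be the infimum in (7). If $h\in P$ and $y'(0)h=0$, then $\Xi_g(u,uh)\to q(h)$. Hence $-\kappa_g(0)\le q_*$. With (3) and Lemma 4.3 we get
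$$\tau_g(0)\le-\kappa_g(0)\le q_*\le\tau_g(0).$$
This proves (7) and property (ii) of Theorem 3.1, hence (TG).

Conversely, assume (TG) and fix $J\subset I$. Since $\ell_J\ge0$ on $P$, the vector $p=\nabla\ell_J$ belongs to $N(0)$ and $\kappa(0,p)=0$. Apply (TG) with $\sqrt{2\alpha}=1/(2K)$, where $K$ comes from Lemma 4.2. For each $\omega\in P_J$ near $0$ we find $z\in Z$ near $0$ with
$$\varepsilon|z-\omega|+\ell_J(z)\le\sqrt{y(\omega)}/(2K).$$
Lemma 4.2, applied to $z$, gives $\omega'\in P_J$ with
$$\sqrt{y(\omega')}\le\tfrac12\sqrt{y(\omega)},\qquad|\omega'-\omega|\le K'\sqrt{y(\omega)},$$
where $K':=1/2+1/(2K\varepsilon)$. If $\omega$ is close enough to $0$, we can iterate indefinitely, since all iterates stay within $2K'\sqrt{y(\omega)}$ of $\omega$. They converge to a point of $Z\cap P_J$, and (FQG) follows. □

## 5. Second-order estimates and stability

We return to $(P_u)$. Throughout this section we assume (DCQ), $\Lambda_0\ne\emptyset$, and one of the following hypotheses.

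**(A)** $\Omega\subset\mathbb R^m$, $G'(x_0,0)$ is $C^1$ in $\omega$, and $y$ satisfies (TG).

**(B)** $G'(x_0,0)$ is Lipschitz in $\omega$, (QGC) holds, and $\Xi_d(u,\cdot)$ epiconverges as $u\downarrow0$ for each $d\in S(L)$. Moreover, either $Z$ is finite, or $\Omega$ is an interval and $Z$ is a finite union of intervals.

Epiconvergence means that
$$\tau_d(\hat\omega)=\sup_V\ \limsup_{u\downarrow0}\ \inf_V\Xi_d(u,\cdot)$$
at each $\hat\omega$, where $V$ ranges over the neighborhoods of $\hat\omega$. Hypothesis (A) is the new case. We include (B) so that the final statement contains that of [2].

**Lemma 5.1.** *If $g=G'(d,\theta)$ is admissible, then $\tau_g$ is bounded below and $\kappa_g$ is a bounded Borel function on $Z_g$. If $d\in S(L)$, then $\tau_d=-\kappa_d$ on $Z_d$.*

*Proof.* The bounds follow from (3) and (4). Under (A), the rest follows from Theorem 3.1 and the lower semicontinuity of $\tau_g$.

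Under (B), $\kappa_g$ vanishes in the interior of $Z$, hence off a finite set, so it is Borel. We then argue as in [2, Lem. 5.5]. Each $\hat\omega\in Z_d$ has a neighborhood $V$ such that $\operatorname{dist}(\omega,Z)=\operatorname{dist}(\omega,\hat\omega)$ on $V\setminus Z$. If $\omega\in V$ and $\Xi_d(u,\omega)<0$, then $\omega\notin Z$ and
$$c\operatorname{dist}(\omega,\hat\omega)^2\le y(\omega)<-ug_d(\omega)\le u\nu\operatorname{dist}(\omega,\hat\omega),$$
where $\nu$ is a Lipschitz constant of $g_d$. Thus $\omega\in B(\hat\omega,\nu u/c)$. Since $\Xi_d(u,\hat\omega)=0$, epiconvergence gives $\tau_d(\hat\omega)=-\kappa_d(\hat\omega)$. □

The following upper estimate is the one in [1], [2]. We include its short proof.

**Proposition 5.2.** *Let $d\in S(L)$ and $\gamma>v(L_d)$. Then there is $w$ such that, for small $u$, the point $x_u=x_0+ud+\frac{u^2}2w$ is feasible and*
$$f(x_u,u)\le v(0)+uv(L)+\gamma u^2/2.$$

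*Proof.* Take $w_0\in F(L_d)$ with $\Psi_f(w_0,d)<\gamma$. Put $w=w_0+\varepsilon(\hat d-d)$, with $\varepsilon>0$ so small that $\Psi_f(w,d)<\gamma$. On $Z_d$ we have $G'_x(\hat d-d)=g_{\hat d}>0$. Hence $\Psi_G(w,d)+\tau_d>0$ on $\Omega$. Uniformly on $\Omega$,
$$2G(x_u,u)/u^2=\Xi_d(u,\cdot)+\Psi_G(w,d)+o(1),$$
so feasibility follows from (2). Expanding $f$ gives the bound on the cost. □

For the lower estimate we use an idea from [2, Prop. 5.2]: on a ball of radius $O(u)$, the higher-order part of the constraint is constant up to $o(u^2)$.

**Proposition 5.3.** *Let $x_k\in F(u_k)$ and $t_k\to0^+$ satisfy $(x_k-x_0,u_k)/t_k\to(d,\theta)$, with $\theta\in\{0,1\}$. Suppose that*
$$\Delta_k:=2\big[f(x_k,u_k)-v(0)-u_kv(L)\big]/t_k^2$$
*is bounded above. Then $g:=G'(d,\theta)$ is admissible and $f'(d,\theta)\le\theta v(L)$. Each $\lambda\in S(D)$ is supported by $Z_g$, and*

$$\liminf_k\Delta_k\ge\mathcal L''(\lambda)(d,\theta)(d,\theta)+\int\kappa_g\,d|\lambda|.\tag{12}$$

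*In particular, if $\theta=1$, then $d\in S(L)$ and $\liminf_k\Delta_k\ge v(L_d)$.*

*Proof.* First-order expansions show that $g$ is admissible and that $f'(d,\theta)\le\theta v(L)$. For $\lambda\in S(D)$, identity (1) then gives $\langle\lambda,g\rangle\ge0$. Since $\lambda\le0$ is supported by $Z$, where $g\ge0$, it is supported by $Z_g$.

Write $(x_k-x_0,u_k)=t_k(d_k,\theta_k)$. Then $G(x_k,u_k)=y+t_kg+R_k$, where
$$R_k=t_kG'(d_k-d,\theta_k-\theta)+\tfrac12t_k^2G''(d,\theta)(d,\theta)+o(t_k^2)\quad\text{in }C(\Omega).$$
Fix $\hat\omega\in Z_g$ and $r>0$. As $G'$ is Lipschitz and $G''$ is continuous in $\omega$, the oscillation of $R_k$ on $\Omega\cap B(\hat\omega,rt_k)$ is $o(t_k^2)$. Uniformly for $\omega$ in this set, feasibility yields
$$G(x_k,u_k)_{\hat\omega}=R_k(\hat\omega)\ge R_k(\omega)-o(t_k^2)\ge-(y+t_kg)(\omega)-o(t_k^2).$$
Therefore
$$\liminf_k\,2G(x_k,u_k)_{\hat\omega}/t_k^2\ge\kappa_g(\hat\omega).$$

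Expanding the Lagrangian gives
$$\Delta_k=\mathcal L''(\lambda)(d,\theta)(d,\theta)+\int\frac{2G(x_k,u_k)}{t_k^2}\,d|\lambda|+o(1).$$
The integrand is nonnegative, so Fatou's lemma proves (12). The last assertion follows from Lemma 5.1 and Proposition 2.1. □

Let $C:=\{d:f'_xd\le0,\ G'_xd\ge0\text{ on }Z\}$ be the critical cone. By (1), if $d\in C$, then every multiplier is supported by the zeros of $G'_xd$ in $Z$. As in [3], we include the curvature in the second-order sufficient condition:

$$(SOC_\kappa)\qquad\sup_{\lambda\in S(D)}\Big\{\mathcal L''(\lambda)(d,0)(d,0)+\int\kappa_{G'_xd}\,d|\lambda|\Big\}>0\qquad\forall d\in C\setminus\{0\}.$$

Condition (SOC) of [2] is the same inequality without the integral. By (3), it implies $(SOC_\kappa)$.

**Corollary 5.4.** *Assume $(SOC_\kappa)$. If $u_k\to0^+$, $x_k\in F(u_k)$, $x_k\to x_0$, and $f(x_k,u_k)\le v(0)+u_kv(L)+O(u_k^2)$, then $x_k=x_0+O(u_k)$.*

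*Proof.* Otherwise Proposition 5.3 applies along a subsequence, with $t_k=|x_k-x_0|$, $\theta=0$, and $\limsup\Delta_k\le0$. It yields a unit vector $d\in C$ that violates $(SOC_\kappa)$. □

## 6. Conclusion

We keep the two global hypotheses of [2]:

**(H1)** $S(0)=\{x_0\}$.

**(H2)** For small $u$, the sets $S(u)$ are nonempty and contained in a fixed bounded set.

We write $v''(0)$ for the limit of $2[v(u)-v(0)-uv'(0)]/u^2$ as $u\downarrow0$.

**Theorem 6.1** (main result). *Assume (H1), (H2), (DCQ), $\Lambda_0\ne\emptyset$, $(SOC_\kappa)$, and either (A) or (B).*

(a) *We have $v'(0)=v(L)$ and*

$$v''(0)=v(Q)=\inf_{d\in S(L)}\ \max_{\lambda\in S(D)}\Big\{\mathcal L''(\lambda)(d,1)(d,1)+\int\kappa_d\,d|\lambda|\Big\}.\tag{13}$$

*This value is finite if $S(L)\ne\emptyset$, and is $+\infty$ otherwise.*

*If $S(L)\ne\emptyset$, the following also hold.*

(b) *Every $o(u^2)$-optimal path satisfies $x_u=x_0+O(u)$, and the limit points of $(x_u-x_0)/u$ lie in $S(Q)$.*

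(c) *The set $S(Q)$ is nonempty. For every $d\in S(Q)$ there is an $o(u^2)$-optimal path $x_u=x_0+ud+o(u)$.*

(d) *Let $u_k\to0^+$, $x_k\in S(u_k)$, and $\lambda_k\in\Lambda_{u_k}(x_k)$. The sequence $((x_k-x_0)/u_k,\lambda_k)$ is bounded, and its weak\* limit points $(d,\lambda)$ satisfy $d\in S(Q)$ and $\lambda\in S(D_d)\subset S(D)$.*

*Conversely, let $\Omega\subset\mathbb R^m$ be compact, and let $y\ge0$ be a continuous function on $\Omega$ violating (TG). Then there is $g\in C^1(\mathbb R^m)$ such that the problem*

$$\min_{x\in\mathbb R}\{x:\ y+x+ug\ge0\text{ on }\Omega\}\tag{14}$$

*satisfies (H1), (H2), (DCQ), (SOC), and $S(L)\ne\emptyset$, with $G(x_0,0)=y$, but has no finite $v''(0)$.*

*Under (S), condition (TG) may be replaced by (FQG) in both directions, and $\kappa_d$ is given by (7) with $p$ the gradient of $g_d$.*

*Proof.* Proposition 2.1 gives $\limsup_{u\downarrow0}v(u)\le v(0)$. With (H1) and (H2), it follows that every selection $x_u\in S(u)$ tends to $x_0$.

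(a) Put $\Delta(u):=2[v(u)-v(0)-uv(L)]/u^2$. If $d\in S(L)$, then every $\lambda\in S(D)$ is supported by $Z_d$, by (1). Hence $v(L_d)=v(D_d)$ is finite and equals the maximum in (13), by Proposition 2.1 and Lemma 5.1.

Proposition 5.2 gives $\limsup\Delta(u)\le v(Q)$. Suppose that $\liminf\Delta(u)<+\infty$. Take a sequence $u_k$ realizing this lower limit, and $x_k\in S(u_k)$. By Corollary 5.4 we may assume $(x_k-x_0)/u_k\to d$. Proposition 5.3 then gives $d\in S(L)$ and
$$\liminf\Delta(u)\ge v(L_d)\ge v(Q),$$
with $v(L_d)$ finite. Thus in every case $\Delta(u)\to v(Q)>-\infty$. Together with the first-order upper estimate, this proves $v'(0)=v(L)$ and (a).

(b) Corollary 5.4 gives the bound $O(u)$. For any limit point $d$, Proposition 5.3 and (a) give $d\in S(L)$ and $v(Q)\ge v(L_d)$.

(c) Applying (b) to exact solutions shows that $S(Q)\neq\emptyset$. Let $d\in S(Q)$, and let $x^j_u$ be the path given by Proposition 5.2 for $\gamma=v(Q)+1/j$. Choose $\delta_j\downarrow0$ such that, for $u\le\delta_j$, the conclusions of that proposition hold for $x_u^j$ and $|x_u^j-x_0-ud|\le u/j$. Then take $x_u:=x_u^j$ for $\delta_{j+1}<u\le\delta_j$.

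(d) The assertions on $x_k$ and $d$ follow as in (b). By stationarity and complementarity, for $x$ near $x_0$,

$$\mathcal L(x,\lambda_k,u_k)=v(u_k)+O\big((1+\|\lambda_k\|)\,|x-x_k|^2\big).\tag{15}$$

By (DCQ), there is $c'>0$ with $G(x_0+u\hat d,u)\ge c'u$ on $\Omega$ for small $u$. Taking $x=x_0+u_k\hat d$ in (15) gives
$$c'u_k\|\lambda_k\|\le O(u_k)+O\big((1+\|\lambda_k\|)u_k^2\big),$$
so $(\lambda_k)$ is bounded.

Pass to a subsequence converging to $(d,\lambda)$. Taking limits in the optimality conditions gives $\lambda\in\Lambda_0$. Now use (15) with $x=x_0+u_kd$. Expanding its left-hand side and using (a), we find
$$v(Q)=\mathcal L''(\lambda)(d,1)(d,1)+\lim_k\langle\lambda_k,\Xi_d(u_k,\cdot)\rangle.$$
By (2), the last limit is at most $\langle\lambda,b\rangle$ for each continuous $b<\tau_d$. Being lower semicontinuous and bounded below, $\tau_d$ is the increasing limit of such functions. Hence
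$$v(Q)\le\mathcal L''(\lambda)(d,1)(d,1)+\int\tau_d\,d\lambda.$$
Since $\lambda\le0$ and $\tau_d=+\infty$ off $Z_d$, the measure $\lambda$ is supported by $Z_d$. Then (1) gives $\lambda\in S(D)$. As $v(D_d)=v(Q)$, the last inequality shows that $\lambda\in S(D_d)$.

For the converse, take $g$ violating Theorem 3.1(iii). Problem (14) has the unique solution $-\mu_g(u)$, and $v(u)=-\mu_g(u)$. Moreover $x_0=0$, $G'_x=1$, $C=\{0\}$, and $S(L)=\{-\min_Zg\}$. The stated properties follow. The final assertion is Theorem 4.1. □

The direct part contains [2, Thm. 6.1]. Besides adding case (A), it requires no Lipschitz continuity of $G''$ in $\omega$. Part (c) does not require $(L_d)$ to have a solution, and part (d) locates the limiting multipliers in $S(D_d)$.

One might hope that (TG) becomes superfluous once epiconvergence is assumed. The next example shows that (13) can then give a wrong value.

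*Example 6.2.* Let $\Omega=[0,1]^2$, with points $(s,t)$. Consider either of the choices

$$\text{(I)}\quad e=t-s^3,\quad y=e^2;\qquad\qquad\text{(II)}\quad e=-\min(t,s^3),\quad y=t^2.$$

In both cases $e\ge-s^3$, $y\ge e^2$, and (QGC) holds. The contact set is a graph over $s\in[0,1]$, on which $e=0$. Put
$$a=s(1-s)(1-2s),\qquad g=(1-s)^2(s^3+2e),$$
and consider
$$\min_{x\in\mathbb R^2}\{x_1:\ y+x_1+x_2a+ug\ge0\text{ on }\Omega\}.$$

Feasible points satisfy $x_1\ge0$ and $x_1\ge c|x_2|-u$ for some $c>0$, and $(u,0)$ is feasible. Hence (H1) and (H2) hold. Condition (DCQ) holds with $\hat d=(1,0)$, and $C=\{0\}$. Letting $s\to0$ and $s\to1$ in the constraint of $(L)$ shows that $v(L)=0$ and $S(L)=\{0\}$.

The set $Z_g$ consists of the two contact points with $s\in\{0,1\}$. Near $s=1$ we have $g\ge0$, so the epilimit of $\Xi_g$ at that contact point is $0$. Everywhere,
$$y+ug\ge e^2+u(1-s)^2e\ge-u^2/4.$$
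This bound is attained up to $o(u^2)$ at $s^3=u/2$, with $t=0$ in case (I) and $t=u/2$ in case (II). So the epilimit at the origin exists and equals $-1/2$. All hypotheses of [2, Thm. 6.1] therefore hold, except the one on the shape of $Z$. Since $a=0$ on $Z_g$, we get $v(Q)=1/2$.

However, the point $x_1=64u^{7/3}$, $x_2=4u^{5/3}$ is feasible for small $u$.

- If $s^3\le2u$, then $a\ge s/2$ and $g\ge-s^3$. Thus $x_2a+ug\ge s\,(2u^{5/3}-u(2u)^{2/3})\ge0$.
- If $s^3\ge2u$, then $y+ug\ge u(1-s)^2(s^3-u)\ge u(1-s)^2s^3/2$. For $s\le1/2$ this suffices, because $a\ge0$. For $s\ge1/2$ we obtain
$$y+ug+x_2a\ge u(1-s)^2/16-x_2(1-s)\ge-4x_2^2/u=-x_1.$$

Hence $0\le v(u)\le64u^{7/3}$, and
$$v''(0)=0<\tfrac12=v(Q).$$

In case (I) the data are polynomial, and (FQG) fails on the edge $t=0$. In case (II) condition (FQG) holds, but $g$ is only Lipschitz. Thus (FQG) cannot be weakened to (QGC) in Theorem 6.1, and the $C^1$ hypothesis in (A) cannot be weakened to Lipschitz continuity.

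**Concluding remarks.** For $\Omega\subset\mathbb R^m$ and first derivatives that are $C^1$ in the index, Theorem 6.1 answers the question on contact sets raised in [2]. Necessity refers to the class of all such problems with a given $G(x_0,0)$. An individual problem may well satisfy (13) without (TG).

The other question raised in [2] concerns the case $S(L)=\emptyset$. There our result gives $v'(0)=v(L)$ and $v''(0)=+\infty$, but it does not give the rate at which the solutions move.
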